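# Heavy-tailed data with Gaussian dependence: joint tails from one identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the joint tail asymptotics obtained by Das (2023) for Pareto-tailed margins with a Gaussian copula. An exact identity writes a Gaussian orthant probability as a product of powers of certain numbers, times the mean of a bounded function. In dimension one, the same identity expresses the marginal tails through the same numbers, which can therefore be eliminated. The proof needs no expansion of normal quantiles and no theorem on multivariate Gaussian tails. As an application, the Hill estimators used to fit the model are shown to be asymptotically independent in every dimension.

## 1. Introduction

Under a Gaussian copula, simultaneous extremes are rare, but the rate at which their probability decays still carries information about the correlations. Das [4] determined this rate exactly for power-law margins with arbitrary tail indices, and built estimators on it. His tail formula [4, Theorem 2.1] underlies the rest of that paper. The purpose of this article is to prove it in full by a simpler argument.

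### 1.1. The model

Let $\Sigma=(\rho_{jl})$ be a positive definite $d\times d$ correlation matrix and let $Z\sim\mathcal N(0,\Sigma)$. The survival function of the Gaussian copula is described by
$$\widehat C_\Sigma(p)=\mathbb P\big(Z_i>\overline\Phi^{-1}(p_i),\ 1\le i\le d\big),\qquad p\in(0,1)^d .$$

**Definition 1.1** ([4]). For $\alpha,\theta\in(0,\infty)^d$, write $X=(X^1,\dots,X^d)\in\text{P-GC}(\alpha,\theta,\Sigma)$ if $X$ has the Gaussian copula with matrix $\Sigma$, and its margins $F_i$ are continuous and strictly increasing with $\overline F_i(t)\sim\theta_it^{-\alpha_i}$ as $t\to\infty$.

Such a vector can be realized as $X^i=F_i^{\leftarrow}(\Phi(Z_i))$. Hence
$$\mathbb P(X>y)=\widehat C_\Sigma\big(\overline F_1(y_1),\dots,\overline F_d(y_d)\big).\tag{1.1}$$

### 1.2. Motivation and related literature

The study of Gaussian orthant tails goes back to Savage [13]. The general case, governed by a quadratic program, is treated by Hashorva and Hüsler [11] and Hashorva [9, 10]; see [8, Section 3.1] for a recent account. For the copula, Tankov [17] gives the decay on the logarithmic scale. Das and Fasen-Hartmann [5] give exact asymptotics for tail equivalent margins.

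The proofs in [4, 5] have three parts:

1. Each Gaussian threshold is expanded up to an error $o((\log t)^{-1/2})$.
2. The orthant asymptotics of [9] are extended to thresholds with a moving offset, by appeal to the arguments of that paper.
3. The expansions are inserted into the exponent and the terms are collected.

The recent bivariate computation of Siburg [14, Lemma A.1] likewise has an orthant step and a quantile step.

We never expand the thresholds. Lemma A.2 gives the joint tail as a multiple of $\prod_i q_i^{h_i}$ and the $i$th marginal tail as a multiple of $q_i^{\sqrt{\alpha_i}}$, with the *same* numbers $q_i$. Eliminating the $q_i$ proves the theorem. Since the lemma is exact, moving offsets need no separate treatment. Since the function averaged in it is bounded, no domination estimate is needed.

The computation behind Lemma A.2, a shift of the Gaussian density to the solution of the quadratic program, is classical [9, 11, 13]. The exponential variables in it appear as limits of overshoots in [3, Proposition 3.3], and related tilting is used for simulation in [2]. When all thresholds are equal, trading a Gaussian exponential for a marginal tail through Mills' ratio is also a familiar device. Our contribution is to arrange the identity so that this elimination works coordinate by coordinate, for unequal indices and every configuration of active constraints.

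Section 2 states the main theorem, whose entire proof is Appendix A.1. Sections 3 and 4 derive the statistical results of [4] and supply the covariances in higher dimensions that were left open there. Section 5 concludes.

### 1.3. Notations

| Symbol | Meaning |
|---|---|
| $\mathbb I$ | the set $\{1,\dots,d\}$ |
| $c$ | the vector $(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d})^\top$ |
| $x>y$, $x\ge y$ | componentwise inequalities |
| $x_I$, $\Sigma_{IJ}$, $\Sigma_I=\Sigma_{II}$ | subvectors and submatrices |
| $\varphi$, $\Phi$, $\varphi_\Sigma$ | standard normal density and distribution function; $\mathcal N(0,\Sigma)$ density |
| $\overline F$, $F^{\leftarrow}$ | $1-F$; generalized inverse |
| $\mathcal{RV}_\beta$ | functions regularly varying at infinity with index $\beta$ |
| $z_{(1)}\ge\dots\ge z_{(n)}$ | decreasing order statistics |

## 2. Probability of extreme tail sets

Let $\kappa$ be the minimizer of $z^\top\Sigma^{-1}z$ over $z\ge c$, and put
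$$\gamma=\kappa^\top\Sigma^{-1}\kappa,\qquad h=\Sigma^{-1}\kappa,\qquad I=\{i:h_i>0\},\qquad J=\mathbb I\setminus I .$$
Lemma A.1 shows that $h\ge0$, $I\neq\emptyset$ and $\kappa_I=c_I$. By convexity these conditions characterize the solution: if $h\ge0$ and $\Sigma h\ge c$, with equality wherever $h_i>0$, then $\kappa=\Sigma h$. So these are the quantities used in [4].

Let $Y_J\sim\mathcal N(0,\Sigma_J-\Sigma_{JI}\Sigma_I^{-1}\Sigma_{IJ})$ and $l_\infty=\lim_{u\to\infty}u(c_J-\kappa_J)\in\{0,-\infty\}^J$. Probabilities involving $Y_J$ are read as $1$ when $J=\emptyset$.

**Theorem 2.1** ([4, Theorem 2.1]). *Let $X\in\text{P-GC}(\alpha,\theta,\Sigma)$ with $\Sigma$ positive definite. For every $x>0$, as $t\to\infty$,*
$$\mathbb P(X>tx)\sim\Psi\,t^{-\gamma}(\log t)^{\frac{\Delta-|I|}2}\prod_{i\in I}x_i^{-c_ih_i},\tag{2.1}$$
*where $\Delta=\sum_{i\in I}(\Sigma_I^{-1}c_I)_i/c_i$ and*
$$\Psi=(4\pi)^{\frac{\Delta-|I|}2}\,|\Sigma_I|^{-1/2}\,\mathbb P(Y_J>l_\infty)\prod_{i\in I}\frac{(\theta_ic_i)^{h_i/c_i}}{h_i}.$$

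See Appendix A.1 for the proof.

**Remark 2.2.** The proof gives more. If $p=p(t)\in(0,1)^d$ satisfies
$$\log\big(t^{\alpha_i}p_i(t)\big)=o\big(\sqrt{\log t}\big),\qquad i\in\mathbb I,\tag{2.2}$$
then
$$\widehat C_\Sigma(p)\sim(4\pi\log t)^{\frac{\Delta-|I|}2}\,|\Sigma_I|^{-1/2}\,\mathbb P(Y_J>l_\infty)\prod_{i\in I}\frac{(c_ip_i)^{h_i/c_i}}{h_i}.\tag{2.3}$$

(i) Thus (2.1) remains true when $x$ depends on $t$ with $\log x_i=o(\sqrt{\log t})$. Formula (2.3) also allows logarithmic factors in the margins.

(ii) For regularly varying margins with $\overline F_i\sim\overline F_1$, apply (2.3) with $c=(1,\dots,1)^\top$ and with $1/\overline F_1(t)$ in place of $t$. This gives [5, Theorem 3.1], without the growth condition on the slowly varying factor imposed in that preprint.

**Corollary 2.3.** *Let $d=2$, $\rho=\rho_{12}$ and $\alpha_1\ge\alpha_2$.*

*(i) If $\rho<c_2/c_1$, then (2.1) holds with $I=\{1,2\}$ and*
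$$h_1=\frac{c_1-\rho c_2}{1-\rho^2},\quad h_2=\frac{c_2-\rho c_1}{1-\rho^2},\quad\gamma=\frac{\alpha_1+\alpha_2-2\rho c_1c_2}{1-\rho^2},\quad\Delta-2=-\frac{\rho\gamma}{c_1c_2}.$$

*(ii) If $\rho\ge c_2/c_1$, then $\mathbb P(X>tx)\sim\omega\,\theta_1(tx_1)^{-\alpha_1}$, where $\omega=1/2$ if $\rho=c_2/c_1$ and $\omega=1$ otherwise.*

*Proof.* In (i), $\Sigma^{-1}c>0$, so $\kappa=c$. In (ii), $h=(c_1,0)^\top$ and $\kappa=(c_1,\rho c_1)^\top$. Then $l_\infty=0$ if $\rho=c_2/c_1$, and $l_\infty=-\infty$ otherwise. ∎

## 3. Parameter estimation

For nonempty $S\subseteq\mathbb I$, let $M^S=\min_{j\in S}X^j$, with distribution function $G_S$. Theorem 2.1 applied to $X_S$ gives $\overline G_S\in\mathcal{RV}_{-\gamma_S}$, where $\gamma_S$ is the value of the quadratic program for $(\Sigma_S,c_S)$. In particular $\gamma_{\{j\}}=\alpha_j$.

From $n$ independent copies of $X$, form the Hill estimators
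$$H_S=\frac1{k_S}\sum_{i=1}^{k_S}\log\frac{M^S_{(i)}}{M^S_{(k_S+1)}},\qquad\hat\gamma_S=\frac1{H_S},$$
where $k_S\to\infty$ and $k_S/n\to0$. The Hill estimator is consistent for every regularly varying tail [12], so $\hat\gamma_S\to\gamma_S$ in probability.

Call $S$ *admissible* if $h^S:=\Sigma_S^{-1}c_S>0$. Singletons are admissible. A pair $\{j,l\}$ is admissible exactly when $\rho_{jl}<\min(c_j/c_l,c_l/c_j)$.

For an admissible pair, drop the index $S$ and write $\rho=\rho_{jl}$. From $c_j=h_j+\rho h_l$, $c_l=\rho h_j+h_l$ and $\gamma=h_j^2+2\rho h_jh_l+h_l^2$ we get
$$\gamma-\alpha_j=(1-\rho^2)h_l^2,\qquad\gamma-\alpha_l=(1-\rho^2)h_j^2,\qquad c_jc_l-\rho\gamma=(1-\rho^2)h_jh_l .$$
Therefore
$$\rho=\frac{\sqrt{\alpha_j\alpha_l}-\sqrt{(\gamma-\alpha_j)(\gamma-\alpha_l)}}{\gamma}.\tag{3.1}$$
The right side is smooth near the true parameters. Substituting the Hill estimates therefore gives a consistent estimator $\hat\rho_{jl}$, which is the one proposed in [4, Theorems 3.1 and 3.2].

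## 4. Asymptotic normality of the estimators

The joint limit rests on the following tail independence.

**Proposition 4.1.** *If $S\ne T$ are admissible, then*
$$\mathbb P\big(\overline G_S(M^S)<p,\ \overline G_T(M^T)<p\big)=o(p),\qquad p\downarrow0 .$$

The proof is in Appendix A.2.

Write $U\in2\mathcal{RV}(\beta,\delta,A)$ if $\delta\le0$, the function $A$ tends to $0$ with ultimately constant sign, and
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\beta}{A(t)}=x^\beta\int_1^xv^{\delta-1}\,dv,\qquad x>0 .$$
Let $U_S=(1/\overline G_S)^{\leftarrow}$.

**Theorem 4.2.** *Let $\mathcal S$ be a family of admissible sets. For each $S\in\mathcal S$, suppose that $U_S\in2\mathcal{RV}(1/\gamma_S,\delta_S,A_S)$ and $\sqrt{k_S}A_S(n/k_S)\to\lambda_S\in\mathbb R$. Then the variables $\sqrt{k_S}(H_S-1/\gamma_S)$, $S\in\mathcal S$, converge jointly in distribution to independent normal variables with means $\lambda_S/(1-\delta_S)$ and variances $\gamma_S^{-2}$.*

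The proof is in Appendix A.3.

**Remark 4.3.** Take $d=2$ and suppose $k_{\{1\}}/k_S\to\tau_S\in(0,\infty)$. With the common normalization $\sqrt{k_{\{1\}}}$, the limiting means are $\sqrt{\tau_S}\lambda_S/(1-\delta_S)$ and the variances are $\tau_S/\gamma_S^2$. This is [4, Theorem 4.3], with two corrections:

- The factors $\tau_S$ are missing from the variances there.
- The parameters $\delta_S$ and $A_S$ must refer to the quantile function rather than to the tail. The two second order conditions are equivalent, but their parameters differ [6, Theorem 2.3.9].

The off-diagonal entries all vanish. By Proposition 4.1, the nonzero cases listed in [4, Proposition 4.2] do not occur under its hypotheses.

**Corollary 4.4.** *In Theorem 4.2, let $\mathcal S$ consist of the singletons and the admissible pairs, with all $k_S=k$ and all $\lambda_S=0$. Then, jointly over these pairs,*
$$\sqrt k\,(\hat\rho_{jl}-\rho_{jl})\xrightarrow{d}\frac{c_jh_j\zeta_{\{j\}}+c_lh_l\zeta_{\{l\}}-\gamma_{\{j,l\}}\zeta_{\{j,l\}}}{2h_jh_l},$$
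*where $h=h^{\{j,l\}}$ and the $\zeta_S$ are independent standard normal variables.*

*Proof.* By Theorem 4.2, $\sqrt k(\hat\gamma_S/\gamma_S-1)\to\zeta_S$ jointly in distribution. For a pair $S=\{j,l\}$, differentiating $\gamma=c_S^\top\Sigma_S^{-1}c_S$ gives
$$d\gamma=c_jh_j\frac{d\alpha_j}{\alpha_j}+c_lh_l\frac{d\alpha_l}{\alpha_l}-2h_jh_l\,d\rho .$$
Solving for $d\rho$ gives the differential of (3.1). Now apply the delta method. ∎

## 5. Conclusion

The joint tail in the P-GC model is a product of powers of the marginal tails, up to a constant and a power of $\log t$. Proving it in this form avoids the quantile expansion, and of the margins it requires only (2.2). For inference, Hill estimators attached to distinct admissible sets are asymptotically independent, so all limiting covariances of the estimated correlations are explicit.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

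The first lemma records the standard optimality conditions (cf. [8, Lemma 3.1]).

**Lemma A.1.** *The minimizer $\kappa$ exists and is unique. Moreover $h\ge0$, $I\ne\emptyset$, $\kappa_I=c_I$, and*
$$\gamma=\sum_{i\in I}c_ih_i,\qquad\Delta=\sum_{i\in I}h_i/c_i .$$

*Proof.* The objective is strictly convex and coercive, so it has a unique minimizer $\kappa$, where its gradient is $2h$. Every coordinate of $\kappa$ may be increased, so $h_i\ge0$. If $\kappa_i>c_i$, that coordinate may also be decreased, so $h_i=0$. Hence $h_J=0$ and $\kappa_I=c_I$. Since $\Sigma h=\kappa>0$, the set $I$ is nonempty. Finally, $\gamma=\kappa^\top h$ and $c_I=\Sigma_Ih_I$ give the two sums. ∎

Put
$$g(z)=\varphi_{\Sigma_I}(z_I)\,\mathbb P\big(Y_J>z_J-\Sigma_{JI}\Sigma_I^{-1}z_I\big),\qquad z\in\mathbb R^I\times[-\infty,\infty)^J .$$
Because $Y_J$ is a nondegenerate normal vector, $g$ is bounded, positive and continuous on this whole set. Let $\xi_i$, $i\in I$, be independent exponential variables with rates $h_i$, and let $\xi_J=0$.

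**Lemma A.2.** *For all $u>0$ and $b\in\mathbb R^d$, with $q_i=\exp(-c_iu^2/2-ub_i)$,*
$$\mathbb P(Z>uc+b)=\mathbb E\,g\big(b+u(c-\kappa)+\xi/u\big)\prod_{i\in I}\frac{q_i^{h_i}}{uh_i}.\tag{A.1}$$

*Proof.* Put $m=b+u(c-\kappa)$, so that $uc+b=u\kappa+m$ and $m_I=b_I$. Expanding the square and using Lemma A.1,
$$\varphi_\Sigma(u\kappa+z)=\varphi_\Sigma(z)\,e^{-\gamma u^2/2-uh^\top z}=\varphi_\Sigma(z)\prod_{i\in I}\frac{q_i^{h_i}}{uh_i}\;\prod_{i\in I}uh_i\,e^{-uh_i(z_i-b_i)}.$$
Integrate over $z>m$. Given $Z_I=z_I$, the vector $Z_J$ is distributed as $\Sigma_{JI}\Sigma_I^{-1}z_I+Y_J$. So integration over $z_J>m_J$ turns $\varphi_\Sigma(z)$ into $g(z_I,m_J)$. On $z_I>b_I$, the last product is the density of $b_I+\xi_I/u$. This gives (A.1). ∎

In dimension one, $\kappa=h=c$ and $g=\varphi$. Applied to the single coordinate $Z_i$, the lemma therefore reads
$$\overline\Phi(uc_i+b_i)=\mathbb E\,\varphi(b_i+\xi_i'/u)\,\frac{q_i^{c_i}}{uc_i},\tag{A.2}$$
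where $\xi_i'$ is exponential with rate $c_i$ and $q_i$ is the same number as in (A.1).

*Proof of Theorem 2.1 and of (2.3).* Let $p=p(t)$ satisfy (2.2). Put $u=\sqrt{2\log t}$ and define $b=b(t)$ by $\overline\Phi(uc_i+b_i)=p_i$. Then $\widehat C_\Sigma(p)=\mathbb P(Z>uc+b)$.

First, $b\to0$. For fixed $\varepsilon\in\mathbb R$, identity (A.2) and bounded convergence give
$$t^{\alpha_i}\,\overline\Phi(uc_i+\varepsilon)\sim\frac{\varphi(\varepsilon)}{uc_i}\,e^{-uc_i\varepsilon},$$
whereas $t^{\alpha_i}p_i=e^{o(u)}$ by (2.2). So for each $\varepsilon>0$ we eventually have $\overline\Phi(uc_i+\varepsilon)<p_i<\overline\Phi(uc_i-\varepsilon)$, that is, $|b_i|<\varepsilon$.

Bounded convergence in (A.1) and (A.2) now gives
$$\widehat C_\Sigma(p)\sim\frac{\mathbb P(Y_J>l_\infty)}{(2\pi)^{|I|/2}|\Sigma_I|^{1/2}}\prod_{i\in I}\frac{q_i^{h_i}}{uh_i},\qquad q_i^{c_i}\sim\sqrt{2\pi}\,u\,c_ip_i .$$
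Raise the second relation to the power $h_i/c_i$ and substitute it in the first. The factor $\sqrt{2\pi}\,u=\sqrt{4\pi\log t}$ then occurs to the power $\Delta-|I|$, and we obtain (2.3).

Finally, take $p_i=\overline F_i(tx_i)\sim\theta_i(tx_i)^{-\alpha_i}$, which satisfies (2.2). Then $p_i^{h_i/c_i}\sim\theta_i^{h_i/c_i}(tx_i)^{-c_ih_i}$ and $\sum_{i\in I}c_ih_i=\gamma$. By (1.1), formula (2.3) becomes (2.1). ∎

### A.2. Proof of Proposition 4.1

We project onto the direction $h^S$, as in [8, Section 3.1], and so reduce to the asymptotic independence of a normal pair [15].

The variable $L_S=(h^S)^\top Z_S/\sqrt{\gamma_S}$ is standard normal. Since $G_S$ is continuous, we can choose $y$ with $\overline G_S(y)=p$. As $p\downarrow0$, Theorem 2.1 gives $\log(1/p)\sim\gamma_S\log y$.

On the event $\overline G_S(M^S)<p$ we have $M^S>y$. By the relation $b\to0$ in Appendix A.1, this forces $Z_j>c_j\sqrt{2\log y}+o(1)$ for all $j\in S$. Since $h^S>0$ and $(h^S)^\top c_S=\gamma_S$, it follows that
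$$L_S>(1+o(1))\sqrt{2\log(1/p)},$$
with a deterministic $o(1)$. The same holds for $T$.

The coefficient vectors of $L_S$ and $L_T$ have different supports, and $\Sigma$ is positive definite. So their correlation $r$ lies in $(-1,1)$. The sum $L_S+L_T$ has variance $2(1+r)$, and $\overline\Phi(v)\le e^{-v^2/2}$ for $v\ge0$. Hence the probability in question is at most
$$\mathbb P\Big(L_S+L_T>(2+o(1))\sqrt{2\log(1/p)}\Big)\le p^{\frac2{1+r}+o(1)}=o(p).\qquad∎$$

### A.3. Proof of Theorem 4.2

The plan of passing to a deterministic threshold and applying Lyapunov's theorem is Stupfler's [16]. We carry it out with Anscombe's random index argument [1].

We quote one univariate fact ([7]; [6, proof of Theorem 3.2.5]). Let $E_1,\dots,E_n$ be independent standard exponential variables, let $U\in2\mathcal{RV}(1/\gamma,\delta,A)$ be a tail quantile function, and let $k\to\infty$ with $k/n\to0$. Then the Hill estimator of the sample $U(e^{E_i})$ satisfies
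$$H=\frac1{\gamma k}\sum_{i=1}^k\big(E_{(i)}-E_{(k+1)}\big)+\frac{A(n/k)}{1-\delta}\,(1+o_P(1)).\tag{A.3}$$
This applies to each $H_S$, with $E_i=E_i^S:=-\log\overline G_S(M_i^S)$.

*Linearization.* Fix $S$ and omit it from the notation. By Rényi's representation, the variables $i(E_{(i)}-E_{(i+1)})$, $i<n$, are independent standard exponentials. So
$$W_m=\sum_{i=1}^m\big(E_{(i)}-E_{(m+1)}\big)-m=\sum_{i=1}^m\big[i(E_{(i)}-E_{(i+1)})-1\big]$$
is a centered random walk with steps of variance one. Put
$$s=\log(n/k),\qquad N=\#\{i:E_i>s\},\qquad V=\sum_{i=1}^n(E_i-s-1)\mathbf 1_{\{E_i>s\}} .$$

The count $N$ is binomial with mean $k$, so $|N-k|\le k^{3/4}-1$ with probability tending to one. On that event, $E_{(N+1)}\le s<E_{(N)}$ gives $W_{N-1}-1\le V\le W_N$. By Kolmogorov's inequality, for every $\varepsilon>0$,
$$\mathbb P\Big(\max_{|m-k|\le k^{3/4}}|W_m-W_k|>\varepsilon\sqrt k\Big)\le2\varepsilon^{-2}k^{-1/4}\to0 .$$
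Thus $W_k=V+o_P(\sqrt k)$. With $p_S=k_S/n$, expansion (A.3) becomes
$$\sqrt{k_S}\Big(H_S-\frac1{\gamma_S}\Big)=\frac{\lambda_S}{1-\delta_S}+\frac1{\gamma_S\sqrt n}\sum_{i=1}^n\eta_i^S+o_P(1),$$
where
$$\eta_i^S=p_S^{-1/2}\,\big(E_i^S+\log p_S-1\big)\mathbf 1_{\{E_i^S>-\log p_S\}} .$$

*The joint limit.* By lack of memory, $\eta_1^S$ has mean $0$, variance $1$ and fourth moment $9/p_S$. Lyapunov's condition holds because $9/(np_S)=9/k_S\to0$.

For $S\ne T$, let $\pi_n$ be the probability that the indicators in $\eta_1^S$ and $\eta_1^T$ both equal one. Clearly $\pi_n\le\min(p_S,p_T)$, and Proposition 4.1 gives $\pi_n=o(\max(p_S,p_T))$. Hence $\pi_n^2=o(p_Sp_T)$. Hölder's inequality with exponents $4,4,2$ yields
$$\big|\mathbb E\,\eta_1^S\eta_1^T\big|\le3\,(p_Sp_T)^{-1/4}\pi_n^{1/2}\to0 .$$
The covariance matrix of $(\eta_1^S)_{S\in\mathcal S}$ therefore tends to the identity. Lyapunov's theorem and the Cramér–Wold device complete the proof. ∎
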